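\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{stmaryrd}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Attr}{\operatorname{Attr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\allowdisplaybreaks

\begin{document}

\title{Limit laws for CTL and the modal $\mu$-calculus on random Kripke structures of logarithmic or slowly growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit laws for CTL and the modal $\mu$-calculus}
\institute{}
\maketitle

\begin{abstract}
A model checker decides whether a transition system satisfies a temporal formula. As a description of its large inputs, Lopuha\"a-Zwakenberg proposed a random Kripke structure with $n$ states and average degree $c\log n$, and proved limit laws for LTL when $c>1$ and for CTL when $c>c^*$. The constant $c^*$ is at least exponential in the number of atomic propositions, and CTL for smaller $c$ was left open.

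We remove this restriction and enlarge the logic. For every $c>0$, each formula of the modal $\mu$-calculus, hence of CTL and CTL*, has a limit probability. In the model with many initial states, the 0-1 law holds if and only if $c$ avoids an explicit finite set. It also holds whenever the average degree tends to infinity and is $o(\log n)$.

We then compute the limits. For fixed parameters with $0<c\le c^*$, deciding whether the limit is $1$ is $\PNP$-complete for CTL and PSPACE-complete for guarded $\mu$-calculus formulas. For sublogarithmic degrees tending to infinity, both problems are EXPTIME-complete.
\end{abstract}

\section{Introduction}

\subsubsection{Model checking.} In model checking, a system is represented by a \emph{Kripke structure} (KS), a directed graph with labeled states, and a requirement by a formula of a logic such as LTL or CTL \cite{BK}. The KSs that arise in practice are very large, and worst-case analysis says little about them. It is therefore useful to know how formulas behave on typical large KSs.

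\noindent\textbf{Random Kripke structures.} Lopuha\"a-Zwakenberg \cite{LZ} argued, from parallel composition and from benchmark data, that a typical KS with $n$ states has average degree of order $\log n$. In the resulting model $\KK$, a transition is present with probability $c\log n/n$, a state is initial with probability $n^{-r}$, and a state has label $S$ with a constant probability $\varrho_S$. The variant $\KK^1$ has one initial state.

\noindent\textbf{0-1 laws.} A logic satisfies a \emph{convergence law} if the probability of each formula has a limit as $n\to\infty$, and a \emph{0-1 law} if all these limits are $0$ or $1$. The main theorem of \cite{LZ} gives a 0-1 law on $\KK$ and a convergence law on $\KK^1$, for LTL when $c>1$ and for CTL when
\[
c>c^*:=\max_S\varrho_S^{-1}.
\]
With $m$ atomic propositions we have $c^*\ge 2^m$. For a given $c$, the CTL result thus covers fewer than $\log_2c$ propositions. The remaining range is left open in \cite{LZ}.\\

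\noindent\textbf{Question.} \emph{Which limit laws hold for branching-time logics when $c\le c^*$, and how hard is it to find the limits?}\\

We answer this for CTL and for the modal $\mu$-calculus, which contains CTL* and hence both LTL and CTL \cite{Dam}.

\noindent\textbf{Existing work.} When all probabilities are constant, fixed-point logic has a 0-1 law \cite{BGK}. The complexity of finding the limits in that setting was studied for modal logic in \cite{HK}, and for LTL and CTL in \cite{Dong}. The CTL proofs of \cite{Dong,LZ} replace each formula by a propositional one. This relies on every state having successors with all labels, which fails for $c<c^*$.

For undirected graphs with edge probability of order $\log n/n$, first-order limit laws are well understood \cite{LS,ST}. They are governed by small trees that contain vertices of exceptional degree, and we follow this point of view. Those results do not cover fixed points, which can change the answer: on $G(n,n^{-\alpha})$ with irrational $\alpha\in(0,1)$, the 0-1 law holds for first-order logic but fails for least fixed-point logic \cite{Shelah}; see also \cite{GMS}.

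Random parity games were studied in \cite{CT}. There the owners and priorities are independent, and one asks for the winner at a typical vertex. The game of a formula is instead a product of the KS with a fixed graph, and we need its winner at every initial state, including the exceptional ones.

\subsubsection{Contributions.} We determine the limit behaviour for every $c>0$. We also treat all average degrees $d$ with $d\to\infty$ and $d=o(\log n)$, and refer to this case as $c=0$. For a set $B$ of labels, write $\varrho(B)=\sum_{S\in B}\varrho_S$.

\begin{theorem}[Theorems \ref{thm:conv}, \ref{thm:01}, \ref{thm:comp} paraphrased]
Fix finitely many atomic propositions (at least one), their probabilities in $(0,1)$, $r\in[0,1)$ and $c\ge0$. Then $\KK$ and $\KK^1$ satisfy a convergence law for the modal $\mu$-calculus. The model $\KK$ satisfies a 0-1 law if and only if
\[
c\varrho(B)\notin\{1,1-r\}\quad\text{for every nonempty proper subset $B$ of the labels,}
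\]
and the same criterion holds for CTL. In both models, deciding whether the limit probability of a formula is $1$ has the following complexity.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ll}
 & CTL & guarded $\mu$-calculus\\ \hline
$c>c^*$ & linear time \cite{LZ} & in $\mathrm{NP}\cap\mathrm{coNP}$\\
$0<c\le c^*$ & $\PNP$-complete & PSPACE-complete\\
$c=0$ & EXPTIME-complete & EXPTIME-complete
\end{tabular}
\end{center}
\end{theorem}

So the hypothesis $c>c^*$ is not needed for convergence, and the 0-1 law fails at only finitely many $c$. However, unless $\mathrm{P}=\mathrm{NP}$, it is exactly the condition under which CTL limits can be found in polynomial time.

The difficulty below $c^*$ is that a single exceptional state can change the truth value of a formula everywhere. We first enclose the exceptional states in a forest whose complement expands well. Removing low-degree vertices by such a closure process is a familiar device in random graphs, see e.g.\ \cite{AF}. The main step is a dichotomy, proved by pumping: in a least fixed point computation, the influence of the forest either dies out within a bounded distance, or reaches all distant states with a given label. We handle alternating fixed points by showing that Zielonka's algorithm for parity games \cite{Zielonka} makes only boundedly many such computations on $\KK$.

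Full versions of the sketched proofs are in the appendix.

\section{Random Kripke structures}

Let $A$ be a finite nonempty set of atomic propositions, and let $\Sigma=2^A$ be the set of \emph{labels}. A KS is a tuple $K=(V,E,I,\ell)$. Here $(V,E)$ is a finite directed graph, loops allowed, in which every state has a successor; $I\subseteq V$ is the nonempty set of initial states; and $\ell\colon V\to\Sigma$.

Fix $\vec p\in(0,1)^A$, $r\in[0,1)$ and $c\ge0$. If $c>0$, put $d=c\log n$. If $c=0$, let $d=d(n)$ be any function with $d\to\infty$ and $d=o(\log n)$.

\begin{definition}[\cite{LZ}, for $c>1$]
On $V=\{1,\ldots,n\}$, make the following choices independently: include each transition with probability $d/n$, make each state initial with probability $n^{-r}$, and put each $a\in A$ into each $\ell(v)$ with probability $p_a$. Call the result $\mathbb D$. Then $\KK$ is $\mathbb D$ conditioned on being a KS, and $\KK^1$ is obtained from $\KK$ by replacing $I$ by one uniformly chosen state.
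\end{definition}

A state has label $S$ with probability $\varrho_S=\prod_{a\in S}p_a\prod_{a\notin S}(1-p_a)$. We put $\varrho_{\min}=\min_S\varrho_S=1/c^*$. An event holds \emph{a.a.s.}\ if its probability tends to $1$.

Walks are always directed. Distance, connectedness, trees and forests refer to the underlying undirected multigraph, in which a loop or a pair of opposite transitions counts as a cycle.

\section{Defects}

Most states of $\KK$ have successors with every label. This section describes the other states and their surroundings.

\subsection{Patterns}

\begin{definition}
Consider finite rooted trees, up to isomorphism, in which each node $x$ carries a pair $(S_x,B_x)\in\Sigma\times2^\Sigma$. The node is a \emph{defect} if $B_x\neq\varnothing$. A \emph{pattern} $\sigma$ is either a single node $(S,\varnothing)$, called the \emph{trivial} pattern $\gamma_S$, or a tree in which every leaf $x$ has $\varnothing\ne B_x\ne\Sigma$. Its number of nodes is $|\sigma|$, and
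\[
\cost(\sigma)=c\sum_x\varrho(B_x).
\]
\end{definition}

A node $x$ stands for a state with label $S_x$. Its children stand for the exceptional successors, and $B_x$ is the set of labels missing among the ordinary successors. For nontrivial $\sigma$, let $S\sigma$ be the pattern with root $(S,\varnothing)$ and the single subtree $\sigma$. For trivial $\sigma$, let $S\sigma=\gamma_S$. By iteration this defines $u\sigma$ for every word $u\in\Sigma^*$.

Call a pair $(S,B)$ with $\varnothing\ne B\ne\Sigma$ \emph{critical} if $c\varrho(B)\in\{1,1-r\}$, and let $\Crit$ be the set of critical pairs. A critical pair \emph{occurs} if some state with label $S$ has no successor with a label in $B$; when $c\varrho(B)=1-r$, we require this state to be initial.

\begin{lemma}\label{lem:poisson}
For $J\subseteq\Crit$, the probability that exactly the pairs in $J$ occur in $\KK$ tends to
\[
\pi_J=\prod_{(S,B)\in J}(1-e^{-\varrho_S})\prod_{(S,B)\in\Crit\setminus J}e^{-\varrho_S}.
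\]
\end{lemma}

\begin{proof}[Sketch]
Each state with label $S$ witnesses $(S,B)$ with probability $(1+o(1))/n$, independently of the other states.
\end{proof}

We will see that $J$ decides which patterns appear. Let $\cM_J$ consist of the patterns of cost at most $1$ in which every leaf $x$ with $c\varrho(B_x)=1$ has $(S_x,B_x)\in J$. Let $\cI_J$ consist of the patterns in $\cM_J$ of cost at most $1-r$, except for the one-node patterns of cost $1-r$ whose pair is not in $J$. Note that $\cM_J$ is closed under $\sigma\mapsto S\sigma$. For $c=0$, both classes contain all patterns.

\subsection{Defect forests}

Given $C\subseteq V$, the \emph{level} $\lambda(v)$ of a state is its distance to $C$, possibly $\infty$. We write $U_k=\{v\mid\lambda(v)\ge k\}$.

\begin{definition}
A set $C$ is a \emph{defect forest of width $R$} if the following hold.
\begin{description}
\item[(F1)] $C$ induces a forest. Each $v$ with $1\le\lambda(v)\le R$ lies on exactly one transition whose other end has level at most $\lambda(v)$. We call it the \emph{parent edge} of $v$.
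\item[(F2)] Each state outside $C$ has at least two successors with every label.
\item[(F3)] For $1\le k\le R$, all $v,v'\in U_k$ and every sufficiently long word $u$, there is a walk $v\to z_1\to\cdots\to z_{|u|}\to v'$ within $U_k$ with $\ell(z_i)=u_i$ for all $i$.
\end{description}
\end{definition}

By (F1), $V\setminus U_R$ induces a forest, so every infinite walk meets $U_R$. In particular $U_R\neq\varnothing$, and by (F3) every label appears in $U_R$.

We define the \emph{pattern $\tau(v)$ of a state} by recursion along this forest. For $v\in U_R$, put $\tau(v)=\gamma_{\ell(v)}$. Otherwise, the subtrees below the root of $\tau(v)$ are the nontrivial patterns of the successors of $v$, with multiplicity. The root carries $(\ell(v),B)$, where $B$ is the set of $S$ such that no successor of $v$ has pattern $\gamma_S$.

\begin{proposition}\label{prop:structure}
Fix $R\ge2$, and let $J$ be the set of occurring critical pairs. A.a.s.\ $\KK$ has a defect forest of width $R$ with the following properties.
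\begin{description}
\item[(P1)] $\tau(v)\in\cM_J$ for all $v\in V$, and $\tau(v)\in\cI_J$ for all $v\in I$.
\item[(P2)] If $\sigma\in\cM_J$ and $|u|+|\sigma|\le R$, then $\tau(v)=u\sigma$ for some $v\in U_{|u|}$. If $\sigma\in\cI_J$ and $|\sigma|\le R$, then $\tau(v)=\sigma$ for some $v\in I$.
\item[(P3)] $|U_R|=n-o(n)$, and $U_R$ contains an initial state.
\end{description}
\end{proposition}

\begin{proof}[Sketch]
Start with the states that have few successors or predecessors with some label, and repeatedly add short connections between them. A constant fraction of every component consists of such unlikely states, so no cycle appears. The complement has large minimum degree, which gives (F3). For $c>0$, the expected number of copies of $\sigma$ is of order $n^{1-\cost(\sigma)}(\log n)^{|\sigma|-1}$. The first and second moment methods settle all patterns except those controlled by $J$.
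\end{proof}

\section{Behaviour under the $\mu$-calculus}

We recall the $\mu$-calculus and its games, for which \cite{BW} is a general reference, and then turn to the limit laws.

\subsection{Syntax}

Formulas are generated by
\[
\varphi::=a\mid\neg a\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X.\varphi\mid\nu X.\varphi,
\]
where $a\in A$ and $X$ is a variable. We consider closed formulas, and negate them by dualizing. A formula is \emph{guarded} if a modality lies between each binder and each occurrence of its variable. Every formula is equivalent to a guarded one \cite{BW}, so guardedness matters only for the complexity bounds. For $B\subseteq\Sigma$, let $\alpha_B$ be a propositional formula saying that the label lies in $B$.

\subsection{Semantics}

A formula defines a set $\sem\varphi\subseteq V$. The modalities $\Diamond$ and $\Box$ mean `in some successor' and `in all successors', and $\mu$ and $\nu$ denote least and greatest fixed points. We write $K\models\varphi$ if $I\subseteq\sem\varphi$. CTL translates into guarded formulas with linear overhead. For example, $\mathsf{EX}=\Diamond$ and $\mathsf E(\psi\,\mathsf U\,\psi')=\mu X.\,\psi'\vee(\psi\wedge\Diamond X)$.

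We use parity games on $V\times Q$, with $Q$ a finite linearly ordered set. Each $q\in Q$ has an owner in $\{0,1\}$ and a priority in $\mathbb N$, and is of one of two kinds.
\begin{itemize}
\item If $q$ is \emph{modal}, the moves are $(v,q)\to(v',q^+)$ for $v\to v'$, where $q^+\in Q$ depends only on $q$.
\item If $q$ is \emph{internal}, the moves are $(v,q)\to(v,q')$, where $q'$ ranges over a nonempty set of elements smaller than $q$ that depends only on $q$ and $\ell(v)$.
\end{itemize}
Player $0$ wins a play if the highest priority seen infinitely often is even.

The usual model checking game of a guarded formula $\varphi$ has this form. The set $Q$ consists of the subformula occurrences and two modal elements $\top=\top^+$ and $\bot=\bot^+$, of priorities $0$ and $1$, to which true and false literals move. The order exists because, by guardedness, every cycle of moves contains a modal move. We have $v\in\sem\varphi$ if and only if player $0$ wins from $(v,\varphi)$ \cite{EJ,BW}.

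For $T\subseteq H\subseteq V\times Q$ and a player $i$, define a monotone operator $\Phi=\Phi_{i,H,T}$ on subsets of $V\times Q$ by recursion on $Q$. Call a modal move \emph{good} if it ends in $X$, and an internal move good if it ends in $\Phi(X)$. Then $\Phi(X)$ consists of
\begin{itemize}
\item the positions in $T$;
\item the positions of player $i$ in $H$ from which some move is good;
\item the positions of player $1-i$ in $H$ from which all moves ending in $H$ are good.
\end{itemize}
The least fixed point of $\Phi$ is the \emph{attractor} $\Attr_i(H,T)$.

A \emph{subgame} is a set $H$ in which every position has a move that stays in $H$. It is partitioned into the winning regions $W_0(H)$ and $W_1(H)$, and $W_i(H)$ is a fixed point of $\Phi_{i,H,\varnothing}$. Zielonka's algorithm computes these regions by the following recursion.

\begin{theorem}[\cite{Zielonka}]\label{thm:ziel}
Let $H$ be a nonempty subgame, let $T$ be its set of positions of highest priority, and let $i$ be the parity of that priority. Then $H'=H\setminus\Attr_i(H,T)$ is a subgame. If $W_{1-i}(H')=\varnothing$, then $W_i(H)=H$. Otherwise $H''=H\setminus\Attr_{1-i}(H,W_{1-i}(H'))$ is a subgame and $W_i(H)=W_i(H'')$.
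\end{theorem}

\subsection{0-1 laws}

Our main result is the existence of all limits, together with their form.

\begin{theorem}[Convergence law]\label{thm:conv}
Let $\vec p\in(0,1)^A$, $r\in[0,1)$ and $c\ge0$. For every $\mu$-calculus formula $\varphi$ there are $\epsilon_J\in\{0,1\}$ and $B_J\subseteq\Sigma$, indexed by $J\subseteq\Crit$, such that
\[
\lim_{n\to\infty}\PP(\KK\models\varphi)=\sum_J\pi_J\epsilon_J,\qquad
\lim_{n\to\infty}\PP(\KK^1\models\varphi)=\sum_J\pi_J\varrho(B_J).
\]
\end{theorem}

It was observed in \cite{LZ} that $\mathsf{EX}a$ has limit $e^{-1}$ on $\KK$ when $cp_a=1-r$. The next result lists all parameters at which the 0-1 law fails.

\begin{theorem}[0-1 law]\label{thm:01}
For the same range of parameters, the following are equivalent:
\begin{enumerate}
\item $\KK$ satisfies a 0-1 law for the $\mu$-calculus;
\item $\KK$ satisfies a 0-1 law for CTL;
\item $c\varrho(B)\notin\{1,1-r\}$ whenever $\varnothing\ne B\subsetneq\Sigma$.
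\end{enumerate}
\end{theorem}

\begin{example}
Let $A=\{a\}$ and $p_a=\frac12$, so that $c^*=2$. The 0-1 law fails exactly at $c=2$ and $c=2(1-r)$. In both models, $\mathsf{EF}\,\mathsf{AX}\neg a$ has limit $1$ for $c<2$, limit $1-e^{-1}$ for $c=2$, and limit $0$ for $c>2$.
\end{example}

\subsection{Proving Theorems \ref{thm:conv} and \ref{thm:01}}

Let $K$ have a defect forest of width $R$, and let $1\le k\le R$. A map $t$ on $V$ is \emph{$k$-tame} if $t(v)=g(\ell(v))$ for all $v\in U_k$, for some map $g$ on $\Sigma$. This $g$ is unique, and we call it the \emph{generic part} of $t$. We identify a set $X\subseteq V\times Q$ with the map $X(v)=\{q\mid(v,q)\in X\}$. Tame sets will play the role that propositional formulas play in \cite{Dong,LZ}.

\begin{lemma}\label{lem:attr}
Let $\kappa=|\Sigma||Q|+2^{|Q|}+2$ and $R\ge k+\kappa$. If $T\subseteq H$ are $k$-tame, then $\Attr_i(H,T)$ is $(k+\kappa)$-tame.
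\end{lemma}

\begin{proof}[Sketch]
Membership in the attractor propagates away from $C$ along single walks, and a finite automaton reading the labels describes how. If an effect survives more than $2^{|Q|}$ steps, the word can be pumped. By (F3) the effect then reaches every distant state with the right label, so it belongs to the generic part.
\end{proof}

To identify generic parts, we use the local equations that our sets satisfy. A \emph{rule} is a map $F\colon\Sigma\times2^Y\to Y$, with $Y$ finite. A \emph{solution} on $K$ is a map $t\colon V\to Y$ with
\[
t(v)=F\bigl(\ell(v),\{t(v')\mid v\to v'\}\bigr)\quad\text{for all }v.
\]
A \emph{seed} is a map $g\colon\Sigma\to Y$ with $g(S)=F(S,g(\Sigma))$ for all $S$. A seed extends to patterns: if $\sigma$ has root $(S,B)$ and subtrees $\sigma_1,\ldots,\sigma_m$, put
\[
\hat g(\sigma)=F\bigl(S,\;g(\Sigma\setminus B)\cup\{\hat g(\sigma_1),\ldots,\hat g(\sigma_m)\}\bigr).
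\]

\begin{definition}
Given $J$ and $m\ge1$, a seed $g$ is \emph{$m$-stable} if $\hat g(u\sigma)=g(u_1)$ for all $\sigma\in\cM_J$ and $u\in\Sigma^m$. It is \emph{stable} if it is $m$-stable for some $m$.
\end{definition}

\begin{lemma}\label{lem:sol}
Fix a rule $F$ and $k\ge1$. Every stable seed is $(|Y|+1)$-stable. Moreover, if $R$ is large enough, the following hold in every KS with a defect forest of width $R$ that satisfies (P1) and (P2).
\begin{enumerate}
\item The generic part $g$ of a $k$-tame solution $t$ is a $k$-stable seed. We have $t=\hat g\circ\tau$, $t(V)=\hat g(\cM_J)$ and $t(I)=\hat g(\cI_J)$.
\item If $g$ is a stable seed, then $\hat g\circ\tau$ is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}[Sketch]
A solution is determined on the forest $V\setminus U_R$ by its values on $U_R$. By (P2), tameness forces stability. Conversely, stability makes the values computed on the forest generic before level $R$, so the rule also holds on $U_R$.
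\end{proof}

\begin{proof}[Theorem \ref{thm:conv}]
Take $\varphi$ guarded. Let $K$ be as in Proposition \ref{prop:structure}, with $R$ chosen below, and run Zielonka's algorithm on $V\times Q$.

\emph{The run is short and all its sets are tame.} Define the \emph{rank} of a tame subgame with generic part $g$ as the number of priorities that occur in it plus $\sum_S|g(S)|$. We show by induction on $s$ that a call on a $k$-tame subgame of rank at most $s$ has recursion depth at most $s$ and produces only $(k+2(2^s-1)\kappa)$-tame sets, provided $R$ is at least this number.

A subgame of rank $0$ is empty. For $s>0$, Lemma \ref{lem:attr} shows that $H'$ is tame, and it has smaller rank because it has lost a priority. By induction $W_{1-i}(H')$ is tame. If it is nonempty, it contains an infinite play. This play makes infinitely many modal moves, so it projects to an infinite walk, which meets $U_R$. Hence the generic part of $W_{1-i}(H')$ is nonempty. So $H''$, which is tame by Lemma \ref{lem:attr}, also has smaller rank. The two attractors and two recursive calls increase $k$ by at most $2\kappa+4(2^{s-1}-1)\kappa=2(2^s-1)\kappa$, as claimed. Since $V\times Q$ is $1$-tame of rank at most $(|\Sigma|+1)|Q|$, all sets in the run are $k^*$-tame for a constant $k^*$.

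\emph{The stored sets solve a rule.} At any moment the algorithm stores a list of $m=\mathcal O(|\Sigma||Q|)$ sets, boundedly many for each active call. Each set is $V\times Q$, or arises from earlier ones by a Boolean operation or by selecting a priority, or is a fixed point of some $\Phi_{i,H,T}$ in which $H$ is an earlier set and $T$ is an earlier set or empty. The last case covers attractors. It also covers the region $W_i(H)$ returned by a finished call, whose intermediate sets can therefore be discarded. Thus the list is a $k^*$-tame solution $t$ of a rule with $Y=(2^Q)^m$. There are finitely many such rules. We take $R\ge k^*$ so large that Lemma \ref{lem:sol} applies to all of them.

\emph{The run depends only on $J$.} We can carry out the algorithm knowing only $J$, the current rule and the generic part $g$ of $t$. Boolean operations and the selection of a priority act directly on generic parts. Emptiness of a set and its highest priority can be read from $t(V)=\hat g(\cM_J)$. For an attractor $X$, extend the rule by the equation $X=\Phi(X)$. Then
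\begin{equation}\label{eq:least}
\text{the generic part of $X$ is the least $g'$ for which $(g,g')$ is a stable seed.}
\end{equation}
Indeed, the generic part of $X$ is such a $g'$, by Lemma \ref{lem:sol}(1). Conversely, any such $g'$ gives a solution by Lemma \ref{lem:sol}(2). Its first components are $\hat g\circ\tau=t$, so its last component is a fixed point of $\Phi$ and contains $X$. Comparing the two on $U_R$ proves \eqref{eq:least}.

At the end we obtain the generic part $g_J$ of $W_0(V\times Q)$, a seed for the rule $X=\Phi_{0,V\times Q,\varnothing}(X)$. Let $\epsilon_J=1$ if $\varphi\in\hat g_J(\sigma)$ for all $\sigma\in\cI_J$, and $\epsilon_J=0$ otherwise. Let $B_J=\{S\mid\varphi\in g_J(S)\}$. By Lemma \ref{lem:sol}(1), $K\models\varphi$ if and only if $\epsilon_J=1$. By (P3), a.a.s.\ the fraction of states satisfying $\varphi$ is $\varrho(B_J)+o(1)$. Lemma \ref{lem:poisson} now gives both limits. \qed
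\end{proof}

\begin{proof}[Theorem \ref{thm:01}]
If 3 holds, then $\Crit=\varnothing$ and $\pi_\varnothing=1$, so 1 follows from Theorem \ref{thm:conv}. Clearly 1 implies 2. Suppose that 3 fails for $B$. The probability that no pair $(S,B)$ occurs tends to $\prod_Se^{-\varrho_S}=e^{-1}$. If $c\varrho(B)=1-r$, this is the event $\KK\models\mathsf{EX}\alpha_B$.

Otherwise $c\varrho(B)=1$, and we use $\mathsf{AG}\,\mathsf{EX}\alpha_B$. This formula holds if no pair $(S,B)$ occurs. If one occurs, then by (P2) some state in $U_1$ has a successor that violates $\mathsf{EX}\alpha_B$. By (P3) and (F3), that state is reachable from an initial state. So this formula has limit $e^{-1}$, and 2 fails in both cases. \qed
\end{proof}

\subsection{Computing limit behaviour}

The proof of Theorem \ref{thm:conv} is an algorithm once we can compute the sets $\hat g(\cM_J)$ and $\hat g(\cI_J)$. We fix $A,\vec p,r,c$, so that the input is just the formula. By \emph{computing the limits} we mean finding all $\epsilon_J$ and $B_J$.

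\begin{theorem}\label{thm:comp}
Fix the parameters, and let $\mu$-calculus formulas be given in guarded form.
\begin{enumerate}
\item If $c>c^*$, the limits are found by model checking the complete digraph on $\Sigma$, with loops, in which state $S$ has label $S$. This takes linear time for CTL, and is in $\mathrm{NP}\cap\mathrm{coNP}$ for the $\mu$-calculus.
\item If $0<c\le c^*$, the limits can be computed in polynomial time with an NP oracle for CTL, and in polynomial space for the $\mu$-calculus. Deciding whether the limit is $1$ is $\PNP$-complete and PSPACE-complete, respectively.
\item If $c=0$, the limits can be computed in exponential time. Deciding whether the limit is $1$ is EXPTIME-complete for both logics.
\end{enumerate}
These statements hold for each of $\KK$ and $\KK^1$, even when $|A|=1$.
\end{theorem}

\begin{proof}[Sketch]
For $c>0$, a pattern in $\cM_J$ has at most $\lfloor c^*/c\rfloor$ defects. Above $c^*$ only trivial patterns remain. For $0<c\le c^*$, patterns have boundedly many leaves and can be evaluated in small space, while the walk leading to a defect can encode an assignment or a computation. For $c=0$ all finite trees appear, and these can encode alternating computations.
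\end{proof}

\section{Conclusion}

For every $c>0$, the model of \cite{LZ} satisfies a convergence law for the full modal $\mu$-calculus, and the same is true for sublogarithmic degrees that tend to infinity. On $\KK$, the only obstruction to a 0-1 law is a single defect whose expected number of occurrences has a finite positive limit. The constant $c^*$ marks a change in computational complexity.

Two questions are left open. The first is the exact complexity for CTL*, whose translation into the $\mu$-calculus is not polynomial. The second is whether the results extend to the product-like models suggested in \cite{LZ}. Lemmas \ref{lem:attr} and \ref{lem:sol} are deterministic, so the task there would be to find analogues of Lemma \ref{lem:poisson} and Proposition \ref{prop:structure}.

\appendix

\section{Proofs}

Put $p=d/n$. In the probabilistic arguments we fix the labels and assume that each label $S$ is carried by $\varrho_Sn+\mathcal O(n^{2/3})$ states, which holds a.a.s. We ignore the conditioning on $I\neq\varnothing$, an event of probability $1-o(1)$. Implicit constants may depend on the parameters and on $R$.

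In $\KK$, the successor sets of different states are independent, and each is conditioned to be nonempty. For large $n$, a conditioned successor set has density at most $2$ with respect to an unconditioned one. It can also be coupled to contain an unconditioned one, by resampling the latter when it is empty. Hence, if an event $\mathcal A$ is preserved by deleting transitions whose source lies outside a set $W$, then
\begin{equation}\label{eq:compare}
\PP_{\KK}(\mathcal A)\le2^{|W|}\,\PP_{\mathbb D}(\mathcal A).
\end{equation}

\subsection{Proof of Lemma \ref{lem:poisson}}

For $B\ne\Sigma$, a given state has no successor with a label in $B$ with probability $(1+o(1))e^{-d\varrho(B)}$. For $B=\Sigma$ the probability is $0$. So a state with label $S$ witnesses the critical pair $(S,B)$ with probability $(1+o(1))/n$.

It witnesses two different pairs $(S,B)$ and $(S,B')$ with probability $o(1/n)$. Indeed, if $\varrho(B)=\varrho(B')$, then $\varrho(B\cup B')$ is strictly larger. Otherwise the state must be initial and miss a set of labels of cost $1$, and $r>0$. By independence of the states, for each $J'\subseteq\Crit$ the probability that no pair of $J'$ occurs tends to $\prod_{(S,B)\in J'}e^{-\varrho_S}$. Inclusion-exclusion finishes the proof. \qed

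\subsection{Proof of Proposition \ref{prop:structure}}

Let $\delta=\varrho_{\min}/4$ and $\varepsilon=\delta/5$. A state is \emph{weak} if, for some label, it has fewer than $\delta d$ successors or fewer than $\delta d$ predecessors with that label.

Let $|W|\le\delta n$. Each label is carried by at least $2\delta n$ states outside $W$. A weak state of $W$ has too few successors or predecessors among these states, and by Chernoff's bound this has probability at most $2|\Sigma|e^{-\delta d/4}\le e^{-\varepsilon d}$ in $\mathbb D$. Different states of $W$ use disjoint sets of transitions here. So, in $\mathbb D$,
\begin{equation}\label{eq:weak}
\PP(\text{$j$ given states of $W$ are all weak})\le e^{-\varepsilon dj},
\end{equation}
even conditionally on all transitions other than those between these $j$ states and $V\setminus W$. By \eqref{eq:compare} and Markov's inequality, a.a.s.\ $\KK$ has $o(n)$ weak states.

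\begin{lemma}\label{lem:forest}
A.a.s.\ $\KK$ has a defect forest $C$ of width $R$ and size $o(n)$ that contains all weak states and has the following properties. A component with $j$ weak states has at most $(2R+1)j$ states. Every state with at most one neighbour in $C$ that belongs to $C$ is weak. If $c>0$, the components have bounded size.
\end{lemma}

\begin{proof}
Call a connected set of $s\le\delta n$ states \emph{heavy} if at least $s/(2R+1)$ of them are weak. Choose the set, an oriented spanning tree and the weak states. By \eqref{eq:compare} and \eqref{eq:weak}, the expected number of heavy sets of size $s$ is at most
\[
\binom ns s^{s-2}(2p)^{s-1}4^se^{-\varepsilon ds/(2R+1)}\le nz^s,\qquad z=8ed\,e^{-\varepsilon d/(2R+1)}=e^{-\Omega(d)}.
\]
A cycle requires one more transition, which contributes a factor $s^2p$. Since $\sum_ss^2dz^s=o(1)$, a.a.s.\ no heavy set contains a cycle. If $c>0$, then $z=n^{-\Omega(1)}$, so a.a.s.\ heavy sets have bounded size.

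\emph{Construction.} Start with the set $C$ of weak states. An \emph{ear} is a connected set $P\subseteq V\setminus C$, adjacent to $C$ and of size at most $2R$, such that more than $|P|$ transitions have one end in $P$ and the other in $C\cup P$. As long as $C$ is a forest and has an ear, add an inclusion-minimal ear to $C$.

If $C\cup P$ is still a forest, then $P$ is a tree with at least two transitions to different components of $C$. By minimality $P$ is the path between two such transitions, so each of its states has at least two neighbours in $C\cup P$. By induction, a component with $j$ weak states has at most $j+2R(j-1)$ states while $C$ is a forest, and at most $j+2Rj$ states after a step that creates a cycle. Thus $|C|=o(n)$ throughout, and all components are heavy. So no cycle ever appears, and the process ends with a forest that has no ears.

\emph{(F1) and (F2).} For each state of finite positive level, select one transition joining it to the level below. Suppose that an unselected transition joins $v$ and $v'$, where $1\le\lambda(v)\le R$ and $\lambda(v')\le\lambda(v)$. Then the states outside $C$ on the selected paths from $v$ and $v'$ to $C$ form an ear, a contradiction. This proves (F1). Property (F2) holds because states outside $C$ are not weak.

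\emph{(F3).} Let $\eta=\delta/(12e)$. By \eqref{eq:compare}, the probability that some set of $s\le\eta n$ states spans at least $\delta ds/6$ transitions is at most
\[
\sum_{1\le s\le\eta n}\Bigl(\frac{2en}s\Bigr)^s\Bigl(\frac{6es}{\delta n}\Bigr)^{\delta ds/6}\le\sum_{s\ge1}\bigl(24e^2\delta^{-1}2^{-\delta d/6}\bigr)^s=o(1).
\]
The probability that there are two sets of size at least $\eta n/3$ with no transition from the first to the second is at most $4^ne^{-d\eta^2n/9}=o(1)$. Assume that neither event happens.

Let $1\le k\le R$. By (F1), each state of $U_k$ has at least $\delta d-1\ge\delta d/2$ successors and as many predecessors in $U_k$ with each label. Let $Z\subseteq U_k$ with $1\le|Z|\le\eta n/3$, and let $Z'$ be its set of successors in $U_k$ with a given label. Then $|Z'|\ge2|Z|$, since otherwise $Z\cup Z'$ would span too many transitions. If $|Z|>\eta n/3$, applying this to a subset gives $|Z'|\ge\eta n/3$. The same holds for predecessors.

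Now split a long word into two parts of length at least $\log_2n$. Follow the first part forwards from $v$ and the second part backwards from $v'$. We reach two sets of size at least $\eta n/3$, and a transition between them completes the walk. \qed
\end{proof}

We use this $C$ from now on. Let $\sigma$ be a fixed pattern with $b+1$ nodes, and put $w=\sum_x\varrho(B_x)$ and $M=(2R+2)(b+3)$. Let $f$ be an injective map from its nodes to $V$ with $\ell(f(x))=S_x$, and let $W_f$ be its image. We call $f$ a \emph{copy} of $\sigma$ if, for each node $x$, we have $f(x)\to f(y)$ for all children $y$ of $x$, and no other successor of $f(x)$ has a label in $B_x$. A copy is \emph{clean} if:
\begin{enumerate}
\item[(i)] each $f(x)$ has, outside $W_f$, at least $\delta d$ predecessors with every label and at least $\delta d$ successors with every label not in $B_x$;
\item[(ii)] the states within distance $M$ of $W_f$ induce a tree;
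\item[(iii)] no connected set $W\supseteq W_f$ has $j\ge1$ weak states outside $W_f$ and size at most $\min(Mj,\delta n)$.
\end{enumerate}

\begin{lemma}\label{lem:copy}
The map $f$ is a copy with probability $(1+o(1))p^be^{-dw}$. Given that it is a copy, it is clean with probability $1-e^{-\Omega(d)}$.
\end{lemma}

\begin{proof}
The first statement is immediate in $\mathbb D$, since $d=\mathcal O(\log n)$. It also holds in $\KK$: given a copy in $\mathbb D$, each $f(x)$ has a successor with probability $1-o(1)$, because $B_x\neq\Sigma$ for leaves.

For the second statement we use \eqref{eq:compare}. In $\mathbb D$, conditioning on a copy fixes some transitions with source in $W_f$ and leaves the others independent. By Chernoff's bound, (i) fails with probability $e^{-\Omega(d)}$.

By Cayley's formula with $W_f$ contracted to a point, the expected number of trees that extend the copy by $s\ge1$ states is at most
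\[
\binom ns(s+1)^{s-1}\bigl(2(b+1)p\bigr)^s=\mathcal O(d)^s.
\]
The factor $2^{b+1+s}$ from \eqref{eq:compare}, and a choice of weak states, are absorbed in this bound. If (ii) fails, then the copy or such an extension with $s\le2M$ spans a further transition. This has probability $\mathcal O(d^{2M}p)=e^{-\Omega(d)}$. By \eqref{eq:weak}, (iii) fails with probability at most $\sum_{s\ge1}\mathcal O(d)^se^{-\varepsilon ds/M}=e^{-\Omega(d)}$. \qed
\end{proof}

\begin{lemma}\label{lem:clean}
Let $|\sigma|\le R$, and let $v$ be the root of a clean copy of $\sigma$. Then $\tau(v)=\sigma$. If $\sigma$ is trivial, then $v\in U_R$. If $\sigma=u\sigma'$ with $\sigma'$ nontrivial, then $v\in U_{|u|}$.
\end{lemma}

\begin{proof}
Let $C'$ be a component of $C$ within distance $2R$ of $W_f$. Suppose that it has $j\ge1$ weak states outside $W_f$. Then $C'$, $W_f$ and a shortest path between them together have at most
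\[
(2R+1)(j+b+1)+(b+1)+2R\le Mj
\]
states, and also $o(n)$ states. This contradicts (iii). So by (i), all weak states of $C'$ are images of defects. In particular $|C'|\le M$, so $C'$ lies in the tree of (ii). Its leaves are weak, so it lies in the smallest subtree of the copy that contains all defects. This proves the last two claims, and the first for trivial $\sigma$.

Let $\sigma$ be nontrivial. The images of its leaves are weak and hence in $C$, so all of $W_f$ has level less than $R$. Consider a walk $f(x)\to z_1\to\cdots\to z_R$ in which $z_1$ is not the image of a child of $x$. By (ii), $z_i$ has distance $i$ from $W_f$. Every state of $C$ within distance $2R$ of $W_f$ belongs to $W_f$, so $z_i\notin C$ and $z_R\in U_R$. By (F2) and backward induction over all such walks, each $\tau(z_i)$ is trivial. By (i), the possible labels of $z_1$ are exactly those outside $B_x$. Induction from the leaves now shows that $\tau(f(x))$ is the subtree of $\sigma$ at $x$. \qed
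\end{proof}

\noindent\emph{Proof of (P3).} Every state is a copy of a trivial pattern. By Lemmas \ref{lem:copy} and \ref{lem:clean}, a.a.s.\ all but $o(n)$ states lie in $U_R$. The set $I$ is independent of $C$, and $n^{1-r}\to\infty$, so a.a.s.\ $I$ meets $U_R$.

\medskip\noindent\emph{Proof of (P1).} We may assume $c>0$. If $\tau(v)$ is nontrivial, then the states reachable from $v$ through states with nontrivial patterns form a copy of $\tau(v)$, because $V\setminus U_R$ is a forest. Its leaves lie in $C$. By (F1), the copy is therefore contained in one component of $C$ together with the shortest path from $v$ to $C$. So its size is bounded, and only finitely many patterns need to be considered.

The expected number of copies of $\sigma$ is $\mathcal O(n^{1-\cost(\sigma)}d^b)$, and requiring an initial root adds a factor $n^{-r}$. This excludes cost above $1$, and cost above $1-r$ at initial states. The remaining conditions in $\cM_J$ and $\cI_J$ hold by the definition of $J$.

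\medskip\noindent\emph{Proof of (P2).} There are finitely many $\sigma$ with $|\sigma|\le R$. By Lemma \ref{lem:clean}, it suffices to show that a.a.s.\ there is a clean copy of $\sigma$ if $\sigma\in\cM_J$, and one with an initial root if $\sigma\in\cI_J$. Put $r'=0$ in the first case and $r'=r$ in the second. For $r=0$ the two cases coincide. We may assume $\cost(\sigma)+r'\le1$.

Let $N$ count the copies in question, clean or not. Then $\mathbb EN=\Theta(\Lambda d^b)$, where $\Lambda=n^{1-r'}e^{-dw}$. We have $\Lambda\to\infty$ if $\cost(\sigma)+r'<1$, and $\Lambda=1$ otherwise. Call a node \emph{costly} if it is a defect, or if it is the root and $r'>0$.

Maps with disjoint images give independent events. Two copies that share $j\ge1$ states have a connected union with $2b+2-j$ states. Retain only a spanning tree of the union, the conditions at the costly nodes of the first copy, and the conditions at the costly nodes of the second copy that lie outside the first. The expected number of such pairs is then $\mathcal O(\Lambda d^{2b+1-j})$. If $c>0$ and some costly node of the second copy lies outside the first, there is an additional factor $n^{-\Omega(1)}$.

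Relative to $(\mathbb EN)^2$, the bound is $\mathcal O(d^{1-j}/\Lambda)$. This is $o(1)$ if $\Lambda\to\infty$ or $j\ge2$. If $\Lambda=1$ and $j=1$, the additional factor is present whenever $\sigma$ has two costly nodes. So if $\Lambda\to\infty$ or $\sigma$ has at least two costly nodes, then $\operatorname{Var}N=o((\mathbb EN)^2)$, and a.a.s.\ $N\ge\mathbb EN/2$. By Lemma \ref{lem:copy} and Markov's inequality, a.a.s.\ only $o(\mathbb EN)$ copies are not clean.

There remains the case $\cost(\sigma)+r'=1$ with exactly one costly node. Now $c>0$ and $\mathbb EN=\mathcal O(d^b)$, so by Lemma \ref{lem:copy} a.a.s.\ all the counted copies are clean. If $r'>0$, then $\sigma$ has one node, since leaves are costly, and $\sigma\in\cI_J$ says that a copy with an initial root exists. If $r'=0$, then $\sigma=u\sigma_0$ for a one-node pattern $\sigma_0$ of cost $1$, and $\sigma\in\cM_J$ says that $\sigma_0$ has a copy. For each suffix $u'$ of $u$, a.a.s.\ all copies of $u'\sigma_0$ are clean. By (i), such a copy extends to a copy of $Su'\sigma_0$ for every $S$. Induction on $|u'|$ gives a clean copy of $\sigma$. \qed

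\subsection{Proof of Lemma \ref{lem:attr}}

Write $X=\Attr_i(H,T)$, $\Phi=\Phi_{i,H,T}$ and $N=2^{|Q|}$. Let $\bar H$ and $\bar T$ be the generic parts of $H$ and $T$. For $k\le j\le R$, put
\[
g_j(S)=\bigcap\{X(v)\mid v\in U_j,\ \ell(v)=S\}.
\]
These sets increase with $j$. So there is a $j$ with $k\le j\le k+|\Sigma||Q|$ and $g_j=g_{j+1}=:g$. Note that $j+N+2\le k+\kappa\le R$.

For $S\in\Sigma$ and $x\subseteq Q$, let $h_S(x)\subseteq Q$ be the result of the recursion that defines $\Phi(\cdot)(v)$, with $\ell(v)=S$, $H(v)=\bar H(S)$ and $T(v)=\bar T(S)$, and with the following changes for modal $q$:
\begin{itemize}
\item `some move is good' is replaced by $q^+\in x\cup\bigcup_{S'}g(S')$;
\item `all moves ending in $H$ are good' is replaced by the condition that $q^+\in g(S')$ for every $S'$ with $q^+\in\bar H(S')$.
\end{itemize}
Each $h_S$ is monotone. For a word $u$ of length $m$, write $h_u=h_{u_1}\circ\cdots\circ h_{u_m}$.

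Let $v\in U_{j+1}$. Its successors lie in $U_j$, where $H=\bar H\circ\ell$ and $X\supseteq g\circ\ell$. By (F2), every label appears at least twice among them. Induction on $Q$ gives two facts.
\begin{enumerate}
\item[(a)] $h_{\ell(v)}(X(v'))\subseteq X(v)$ for every successor $v'$ of $v$.
\item[(b)] Let $X'\subseteq V\times Q$ and $x\subseteq Q$. Suppose that $X'(v')\subseteq g(\ell(v'))$ for all successors $v'$ of $v$, with at most one exception, and that an exception satisfies $X'(v')\subseteq x$. Then $\Phi(X')(v)\subseteq h_{\ell(v)}(x)$.
\end{enumerate}
Intersecting (a) over all $v\in U_{j+1}$ with label $S$ gives
\begin{equation}\label{eq:empty}
h_S(\varnothing)\subseteq g(S).
\end{equation}
Next we show that
\begin{equation}\label{eq:pump}
h_{Su}(X(y))\subseteq g(S)\qquad\text{for all }y\in U_{j+1},\ u\in\Sigma^N,\ S\in\Sigma.
\end{equation}
The word $u$ has $N+1$ suffixes $u'$, so two of the values $h_{u'}(X(y))$ coincide. Repeating the factor between them gives arbitrarily long words $\tilde u$ with $h_{\tilde u}(X(y))=h_u(X(y))$. Let $v\in U_{j+1}$ have label $S$. By (F3), some such $\tilde u$ labels the interior of a walk from $v$ to $y$ within $U_{j+1}$. Applying (a) along this walk gives $h_{Su}(X(y))\subseteq X(v)$. Intersecting over $v$ proves \eqref{eq:pump}.

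Call $v$ \emph{marked} if $\lambda(v)=j+1+m$ with $0\le m\le N$, and there is a walk of length $m$ from $v$ to a state $y$ of level $j+1$. This walk consists of parent edges, so it is unique. Let $u$ be its sequence of labels, omitting that of $y$. Define
\[
X'(v)=\begin{cases}
X(v)&\text{if }\lambda(v)\le j,\\
h_u(X(y))&\text{if $v$ is marked,}\\
g(\ell(v))&\text{otherwise.}
\end{cases}
\]
Then $X'=X$ up to level $j+1$, and $X'\subseteq X$ by (a) and the definition of $g$.

We claim that $\Phi(X')\subseteq X'$. If $\lambda(v)\le j+1$, then $\Phi(X')(v)\subseteq\Phi(X)(v)=X'(v)$. Let $\lambda(v)\ge j+2$. An unmarked successor $v'$ of $v$ has $X'(v')=g(\ell(v'))$. A marked successor $v'$ has lower level than $v$. Otherwise both $v\to v'$ and the first step of the walk from $v'$ would be parent edges of $v'$. So by (F1), $v$ has at most one marked successor.

If it has none, then $v$ is unmarked, and (b) and \eqref{eq:empty} give $\Phi(X')(v)\subseteq g(\ell(v))=X'(v)$. If it has one, say $v'$, then (b) gives $\Phi(X')(v)\subseteq h_{\ell(v)}(X'(v'))$. The right side equals $X'(v)$ when $\lambda(v)\le j+N+1$. When $\lambda(v)=j+N+2$, it is contained in $g(\ell(v))=X'(v)$ by \eqref{eq:pump}. This proves the claim.

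Since $X$ is the least set with $\Phi(X)\subseteq X$, we get $X=X'$. Thus $X=g\circ\ell$ on $U_{j+N+2}$. \qed

\subsection{Proof of Lemma \ref{lem:sol}}

For a seed $g$ and every pattern $\sigma$, trivial or not, we have
\begin{equation}\label{eq:step}
\hat g(S\sigma)=F\bigl(S,g(\Sigma)\cup\{\hat g(\sigma)\}\bigr).
\end{equation}
Since $\cM_J$ is closed under prefixing, an $m$-stable seed is $m'$-stable for all $m'\ge m$. If $|u|=|Y|$, then two suffixes $u'$ of $u$ give the same value $\hat g(u'\sigma)$. By \eqref{eq:step}, we can lengthen $u$ arbitrarily without changing $\hat g(Su\sigma)$. So a stable seed is $(|Y|+1)$-stable.

There are finitely many seeds and sets $J$. Hence there is an $s_0\ge1$ such that every value of any $\hat g$ on any $\cM_J$ or $\cI_J$ is attained by a pattern in that class with at most $s_0$ nodes. Let $R\ge\max(k+s_0,|Y|+2)$.

\emph{Part 1.} The successors of a state in $U_R$ lie in $U_k$ and carry all labels, so $g$ is a seed. The equality $t=\hat g\circ\tau$ holds on $U_R$, and follows elsewhere by induction along the recursion defining $\tau$. Properties (P1) and (P2) then give $t(V)$ and $t(I)$. By \eqref{eq:step}, it suffices to check $k$-stability for $|\sigma|\le s_0$. For such $\sigma$ and $|u|=k$, (P2) gives $v\in U_k$ with $\tau(v)=u\sigma$. Hence $\hat g(u\sigma)=t(v)=g(u_1)$.

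\emph{Part 2.} Let $1\le\lambda(v)\le R$. If the parent edge of $v$ points towards $v$, then $\tau(v)$ is trivial. This holds by definition at level $R$. At lower levels, all successors of $v$ lie one level higher and their parent edges point towards them, so it follows by downward induction and (F2).

If instead the parent edge is $v\to v'$ and $\lambda(v)<R$, then the other successors of $v$ have trivial patterns, by what we just showed. They carry all labels by (F2), so $\tau(v)=\ell(v)\tau(v')$. By upward induction and (P1), every $v$ of level $R-1$ has $\tau(v)=u\sigma$ with $|u|=R-1$ and $\sigma\in\cM_J$. Trivial patterns are of this form too.

Since $R-1\ge|Y|+1$, stability gives $\hat g\circ\tau=g\circ\ell$ on $U_{R-1}$. So the rule holds on $U_R$, because $g$ is a seed. It holds outside $U_R$ by the definitions of $\tau$ and $\hat g$. \qed

\subsection{Proof of Theorem \ref{thm:comp}}

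\subsubsection{Upper bounds.} For each of the boundedly many $J$, run the algorithm from the proof of Theorem \ref{thm:conv}. It makes at most exponentially many steps and stores polynomially many generic parts. Elements of $Y$ have polynomial length, and $F(S,Y')$ can be computed in polynomial time from a list of $Y'$. For \eqref{eq:least} we try all $g'$ in turn. By \eqref{eq:step}, a failure of $(|Y|+1)$-stability can be found by choosing a value in $\hat g(\cM_J)$ and guessing $u$ letter by letter. So by Savitch's theorem, the algorithm runs in polynomial space apart from membership tests for $\hat g(\cM_J)$ and $\hat g(\cI_J)$.

If $c>c^*$, both classes consist of the trivial patterns. Seeds are the solutions on the complete digraph on $\Sigma$, and all of them are stable. So our algorithm is Zielonka's algorithm on that digraph, and part 1 follows from the standard model checking bounds \cite{BK,BW}.

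If $c=0$, both value sets equal the least set that contains $g(\Sigma)$ and contains $F(S,Y')$ for all $S$ and all its nonempty subsets $Y'$. Our rules depend on $Y'$ only through polynomially many tests of the form `some element of $Y'$ has a given property'. It therefore suffices to use sets $Y'$ of polynomial size, and the closure takes exponential time.

Now let $0<c\le c^*$ and $D=\lfloor c^*/c\rfloor$. A pattern in $\cM_J$ has at most $D$ defects, hence at most $D$ leaves. Membership in $\cM_J$ or $\cI_J$ depends only on the pairs at the defects and on whether there is just one node, so it is given by a fixed finite table. We can guess a pattern from the leaves upwards, storing its defects and at most $D$ values. This takes polynomial space.

For CTL in this range, rewrite $\varphi$ using $\neg,\wedge,\mathsf{EX},\mathsf{EU},\mathsf{AF}$, with linearly many distinct subformulas, and process them from the inside out. The first three operators act directly on generic parts, and $\mathsf{EX}$ increases the tameness parameter by $1$. The last two are attractors in a game with one modal element $q=q^+$. For $\mathsf E(\psi\,\mathsf U\,\psi')$, the attracting player owns $q$, $H=\sem{\psi\vee\psi'}$ and $T=\sem{\psi'}$. For $\mathsf{AF}\psi'$, the opponent owns $q$, $H=V$ and $T=\sem{\psi'}$. By Lemma \ref{lem:attr}, all truth sets are $k$-tame with $k=\mathcal O(|\varphi|)$, and together they solve a rule. By Lemma \ref{lem:sol}(1), we may replace `stable' by `$k$-stable' in \eqref{eq:least}. There are only $2^{|\Sigma|}$ candidates $g'$ at each step.

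Let $\sigma$ be a smallest pattern witnessing that a seed $g$ is not $k$-stable. It has no subtree $uS\sigma'$ with $|u|=k$ and $\sigma'$ nontrivial. Otherwise minimality gives $\hat g(uS\sigma')=g(u_1)=\hat g(u\sigma')$, and deleting one node gives a smaller witness. Since $\sigma$ has at most $D$ defects and $D$ leaves, it follows that $|\sigma|=\mathcal O(Dk)$. For a $k$-stable seed, the same shortening shows that each value in $\hat g(\cI_J)$ is attained by a pattern in $\cI_J$ of size $\mathcal O(Dk)$. So all the required tests are NP queries.

\subsubsection{Lower bounds.} In each case we construct a formula $\psi$ in polynomial time. On no-instances, a.a.s.\ $\psi$ holds nowhere. On yes-instances, with probability bounded away from $0$, it holds at a state reachable from $U_1$. By (P3) and (F3), $\mathsf{AG}\neg\psi$ then has limit $1$ exactly on the no-instances, in both models. This suffices, since the three classes are closed under complement. Fix $a\in A$.

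First let $0<c\le c^*$, and choose $S_0$ with $\varrho_{S_0}=\varrho_{\min}$. Put
\[
\beta_1=\Box\neg\alpha_{\{S_0\}},\qquad\beta_{i+1}=\beta_1\wedge\Diamond\beta_i,\qquad\beta=\beta_D.
\]
Given $L$, apply Proposition \ref{prop:structure} with $R\ge L+D$. A \emph{thread} is a walk of length at most $L$ that ends in $\sem\beta$. Its \emph{word} is its sequence of labels, omitting the last. We use three facts.
\begin{description}
\item[(T1)] Each state $v$ starts at most one thread. If there is one, with word $u$, then $\tau(v)=u\sigma$ for a path $\sigma$ of $D$ defects.
\item[(T2)] If $\sem\beta\neq\varnothing$, every $u$ with $|u|\le L$ is the word of a thread starting in $U_{|u|}$.
\item[(T3)] The probability that $\sem\beta\ne\varnothing$ is bounded away from $0$.
\end{description}
For (T1), extend the thread by a walk that witnesses $\beta$. The last $D$ states have no successor with label $S_0$, so they lie in $C$ and give defects. The whole walk therefore avoids $U_R$, and it follows a branch of $\tau(v)$. As $\tau(v)$ has no further defects, this branch is the entire tree. For (T2), apply (P2) to the pattern of a state in $\sem\beta$; every state with that pattern satisfies $\beta$. For (T3), take a path of $D$ nodes $(S_1,\{S_0\})$ with $S_1\ne S_0$. It lies in $\cM_J$ when $J=\Crit$, so (P2) and Lemma \ref{lem:poisson} apply.

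The next two formulas $\psi$ hold nowhere if $\sem\beta=\varnothing$, so we assume $\sem\beta\ne\varnothing$.

\paragraph{CTL for $0<c\le c^*$.} Given a Boolean formula $\chi(x_1,\ldots,x_{m-1})$, it is $\PNP$-complete to decide whether $\chi$ is satisfiable and its lexicographically greatest satisfying assignment has $x_{m-1}=1$ \cite{Krentel}. Let $L=m+2$ and $\omega=\Diamond^m\beta$. For $0\le i<m$, interpret $x_i$ as the CTL formula $\Diamond^i(a\wedge\Diamond^{m-i}\beta)$. By (T1) and (T2), each state in $\sem\omega$ encodes an assignment to $x_0,\ldots,x_{m-1}$, and every assignment is encoded. A formula \emph{represents} a Boolean function if it agrees with that function on $\sem\omega$.

For Boolean formulas $s,t$ in the $x_i$, define
\[
O_{s,t}(\theta)=\mathsf E\bigl(\zeta\,\mathsf U\,(\omega\wedge\theta)\bigr),\qquad\zeta=(\omega\to s)\wedge\Box(\omega\to t).
\]
We claim that if $\theta$ represents $f$, then $O_{s,t}(\theta)$ represents
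\[
f(x)\vee\bigl(s(x)\wedge\exists y\,(t(y)\wedge f(y))\bigr).
\]
A witnessing walk of positive length from a state in $\sem\omega$ starts in $\sem s$ and ends in $\sem{\omega\wedge t\wedge\theta}$. This proves one direction.

For the other, let $v\in\sem{\omega\wedge s}$, and let $y$ satisfy $t\wedge f$. By (T2), there is a thread of length $m+2$ from some $v'\in U_{m+2}$ whose third state encodes $y$. By (T1), $v$ has a successor with a trivial pattern. From there we can walk through states with trivial patterns to $U_R$, and then by (F3) within $U_{m+2}$ to $v'$. The states after $v$ on this walk satisfy neither $\omega$ nor $\Diamond\omega$, so they satisfy $\zeta$. By (T1), so do $v$ and the second state of the thread. This proves the claim.

Let $Z_0$ be the set of satisfying assignments of $\chi$. Let $Z_i$ consist of the members of $Z_{i-1}$ with $x_i=1$ if there are any, and let $Z_i=Z_{i-1}$ otherwise. Put $\theta_0=(x_0\leftrightarrow\chi)$ and
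\[
\theta_i=\neg O_{x_0\wedge\neg x_i,\ \neg x_0\wedge x_i}\bigl(\neg O_{\neg x_0\wedge\neg x_i,\ x_0\wedge x_i}(\theta_{i-1})\bigr).
\]
By induction, $\theta_i$ represents $x_0\leftrightarrow[(x_1,\ldots,x_{m-1})\in Z_i]$. Indeed, both existential tests ask whether $Z_{i-1}$ has a member with $x_i=1$. If it has, the inner operator makes the value true where $x_0=x_i=0$, and the outer one makes it false where $x_0=1$ and $x_i=0$. Each $\theta_{i-1}$ occurs once in $\theta_i$, so all sizes are polynomial. Take $\psi=\omega\wedge\theta_{m-1}\wedge x_0\wedge x_{m-1}$.

\paragraph{The $\mu$-calculus for $0<c\le c^*$.} Take a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space and makes at least two steps. Write its configurations on the given input one after another, with equal lengths and separators, and stop at the first symbol that contains a halting state. Encode each symbol by a binary block $110y_10y_20\cdots y_l0$ of fixed length, so that block boundaries can be recognized locally. Call the result $b_1\cdots b_N$, and let $m<N$ be the length of two configurations.

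Each new symbol is determined by boundedly many symbols of the preceding configuration. So in polynomial time we can compute $b_1,\ldots,b_m$ and Boolean formulas $\chi,\chi'$ in $y_0,\ldots,y_m$, in negation normal form, such that:
\begin{itemize}
\item for $m<t\le N+1$, $\chi(y,b_{t-1},\ldots,b_{t-m})$ holds if and only if $t\le N$ and $y=b_t$;
\item $\chi'(b_t,\ldots,b_{t-m})$ holds for some $m<t\le N$ if and only if the input is accepted.
\end{itemize}
Let $L=N+m$. Put $\iota_0=\beta$, and let $\iota_t$ be $a\wedge\Diamond\iota_{t-1}$ if $b_t=1$ and $\neg a\wedge\Diamond\iota_{t-1}$ if $b_t=0$. In $\chi$, replace $y_0$ by $a$, and for $j\ge1$ replace the literals $y_j$ and $\neg y_j$ by $\Diamond^j(a\wedge X)$ and $\Diamond^j(\neg a\wedge X)$. Let $\chi[X]$ be the conjunction of the result with $\Diamond X\wedge\Diamond^mX$, and define $\chi'[X]$ in the same way. Put
\[
\theta=\mu X.\ \iota_1\vee\cdots\vee\iota_m\vee\chi[X],\qquad\psi=\theta\wedge\chi'[\theta].
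\]
These formulas are guarded and have polynomial size.

Let $Z_t=\sem{\iota_1\vee\cdots\vee\iota_t}$ for $m\le t\le N$. By (T1), a state satisfies $\chi[Z_t]$ if and only if, for some $m<t'\le t+1$, it satisfies $\Diamond\iota_{t'-1}$ and $\chi(y,b_{t'-1},\ldots,b_{t'-m})$ holds, where $y$ is its value of $a$. The fixed point iteration for $\theta$ is therefore $\varnothing,Z_m,Z_{m+1},\ldots,Z_N,Z_N$. So $\psi$ holds nowhere if the input is rejected. If the input is accepted, then by (T2) $\psi$ holds at a state of $U_1$.

\paragraph{Both logics for $c=0$.} It suffices to treat CTL. We use the Fischer--Ladner encoding \cite{FL} of an alternating polynomial-space machine that decides an EXPTIME-complete language and halts on all branches. Propositions $P_1,\ldots,P_m$ describe a configuration. A modal formula $\psi_0$ specifies the initial configuration. A modal formula $\psi_1$ says that the current configuration is well formed and not rejecting, and that unless it is accepting, successors carry one of its next configurations (if it is existential) or all of them (if it is universal). Both have polynomial size. If some structure satisfies $\psi_0$ at a state and $\psi_1$ everywhere, the input is accepted. If the input is accepted, its finite accepting computation tree is such a structure.

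Obtain $\psi_0',\psi_1'$ by relativizing the modalities to states that satisfy $a$, and then replacing each $P_j$ by
\[
\Diamond\bigl(\neg a\wedge\Diamond(\neg a\wedge\cdots\wedge\Diamond a)\bigr)\qquad\text{with $j$ occurrences of $\neg a$.}
\]
Let $\psi=a\wedge\psi_0'\wedge\neg\mathsf E(a\,\mathsf U\,(a\wedge\neg\psi_1'))$. If $\psi$ holds at a state, then the states reachable from it within $\sem a$ give a structure as above, so the input is accepted.

Conversely, turn an accepting tree into a pattern $\sigma$ as follows. Give each of its nodes the pair $(\{a\},\Sigma)$. For each $P_j$ true at a node, and also for $j=m+1$, attach to that node a path of $j$ nodes $(\varnothing,\Sigma)$ followed by a leaf $(\{a\},\{\varnothing\})$. A node with $B_x=\Sigma$ stands for a state whose only successors are those given by its children. Hence every state with pattern $\sigma$ satisfies $\psi$. By (P2), a.a.s.\ some state of $U_1$ has such a successor. \qed

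\end{document}
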